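# Long-time behavior of non-convex Hamilton–Jacobi equations in the Wasserstein space: which common noises force convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Hamilton–Jacobi equations in $\mathcal P_2(\mathbb T^d)$ with an idiosyncratic noise of constant positive intensity and a common noise whose smooth vector fields act transitively on the torus. Solutions are defined as limits of particle approximations. We prove a dichotomy. Suppose that the common noise is not additive in any circle-valued coordinate. Then, for every Hamiltonian with quadratic growth and the corresponding local Lipschitz bound, the ergodic problem has a unique solution up to constants and $U(t,m)-\lambda t$ converges uniformly. No convexity-type assumption is needed, and the convergence is uniform in the number of particles. If instead the common noise is additive in some coordinate, convergence fails for some convex Hamiltonian. The main step is a criterion for relaxation enhancement by vector fields that need not be divergence free.

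## 1. Introduction

Fix $\nu>0$ and smooth vector fields $\sigma_1,\dots,\sigma_\ell$ on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and write $\mathcal P_2=\mathcal P_2(\mathbb T^d)$. Given $H\colon\mathbb T^d\times\mathbb R^d\times\mathcal P_2\to\mathbb R$ and $G\in C(\mathcal P_2)$, we study the behavior as $t\to+\infty$ of the solution of

$$
\begin{cases}
\partial_tU-\mathcal LU+\int_{\mathbb T^d}H\big(x,D_mU(t,m,x),m\big)\,m(dx)=0,&(t,m)\in(0,+\infty)\times\mathcal P_2,\\
U(0,m)=G(m),&m\in\mathcal P_2 .
\end{cases}\tag{HJB}
$$

Here $D_m$ is the Wasserstein derivative and, with $e^{r\sigma_k}$ denoting the flow of $\sigma_k$,

$$
\mathcal L\Phi(m):=\nu\int_{\mathbb T^d}\operatorname{div}_xD_m\Phi(m,x)\,m(dx)+\frac12\sum_{k=1}^\ell\frac{d^2}{dr^2}\Phi\big((e^{r\sigma_k})_\#m\big)\Big|_{r=0}.
$$

The Hamiltonian grows quadratically in $p$. We make no other assumption on its shape.

### 1.1. Hamilton–Jacobi equations with noise in the Wasserstein space

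The operator $\mathcal L$ describes the large population limit of the particles

$$
dX^i_t=\sqrt{2\nu}\,dB^i_t+\sum_{k=1}^\ell\sigma_k(X^i_t)\circ dW^k_t,\qquad i=1,\dots,N. \tag{1.1}
$$

The Brownian motions $B^1,\dots,B^N,W$ are independent. The $B^i$ form the idiosyncratic noise and $W$ is the common noise.

For convex $H$, (HJB) is the dynamic programming equation of a mean field control problem. Non-convex Hamiltonians come from zero-sum games of McKean–Vlasov type [CP]. For additive common noise, meaning that the $\sigma_k$ are constant, Daudin–Jackson–Seeger [DJS] proved well-posedness and convergence of particle approximations without convexity. A comparison principle with state-dependent common noise on the line appears in [BEHZ].

### 1.2. Long-time behavior in finite dimensions

On the torus, two mechanisms are known to make $u(t,x)-\lambda t$ converge.

The first is strict convexity of the Hamiltonian, or a substitute for it. We refer to Fathi [F] and Barles–Souganidis [BS1] for first-order equations, and to [CGMT, LN] for degenerate second-order equations.

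The second is noise. For uniformly parabolic equations, Barles–Souganidis [BS2] showed that a gradient bound and the strong maximum principle suffice. Convexity plays no role there, and the limit is unique up to constants.

### 1.3. The problem in infinite dimensions and our results

The first mechanism has been carried over to $\mathcal P_2$. Cardaliaguet–Masoero [CM] proved convergence for uniformly convex Hamiltonians with idiosyncratic noise. Bayraktar–Zitridis [BZ], whose paper is our starting point, treated first-order equations under an integral version (i-SCA) of the condition in [BS1]. Their result covers some non-convex Hamiltonians, and they leave stochastic dynamics and more general zero-sum games for future work. With common noise, long-time results are available for linear-quadratic control [BJ] and for monotone mean field games [CMY].

The second mechanism has no obvious counterpart, because (HJB) is never uniformly parabolic. The idiosyncratic noise is a first-order term in $m$, and the common noise acts in only $\ell$ directions of an infinite-dimensional space. We ask which noises nevertheless force convergence for *every* Hamiltonian.

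We answer this question when $\nu>0$ and the flows of the $\sigma_k$ act transitively on $\mathbb T^d$. This includes every smooth elliptic or Hörmander common noise of the form (1.1). The only obstruction is a non-constant smooth map $\theta$ from $\mathbb T^d$ to the circle such that each $\sigma_k\cdot D\theta$ is constant (Theorem 2.1).

- If there is no such map, convergence holds for every $H$ satisfying the growth and Lipschitz assumption (A1) of [BZ], however small the noise is. The limit is unique up to constants.
- If there is one, some convex $H$ satisfying (A1) has a solution that oscillates forever.

The usual additive common noise is therefore exceptional, and one additional, arbitrarily small vector field restores convergence.

The criterion resembles the theorem of Constantin–Kiselev–Ryzhik–Zlatoš [CKRZ], by which a divergence-free field enhances relaxation exactly when it has no non-constant $H^1$ eigenfunction. Indeed, $e^{i\theta}$ is a joint eigenfunction of the operators $\sigma_k\cdot D$. Enhancement by divergence-free transport noise is proved in [GY] under non-degeneracy conditions on the two-point and tangent motions. Sufficiently strong mixing noise of that kind yields unique ergodicity for uncontrolled McKean–Vlasov equations [GGM]; see also [DTM] for additive noise. Our fields may be compressible, so their flows need not act unitarily, and we replace spectral theory by a variational argument.

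To our knowledge, Theorem 2.1 is the first convergence theorem in the Wasserstein space that applies to all Hamiltonians satisfying (A1). It requires $\nu>0$, so it does not contain the first-order theorem of [BZ]. It gives no explicit rate.

### 1.4. Organization of the paper

Section 2 contains the assumptions, the main theorem and an outline of its proof. Solutions are defined in Section 3, and applications are given in Section 4. Section 5 proves convergence, and Section 6 constructs the counterexample. Appendix A contains the estimates on the particle approximations.

### 1.5. Notation

The space $\mathcal P_2$ is compact for the Wasserstein distance $\mathbf d_2$. We write $\operatorname{osc}f=\max f-\min f$. For $\mathbf x\in(\mathbb T^d)^N$ and $\mathbf p,\mathbf q\in(\mathbb R^d)^N$, set

$$
m^N_{\mathbf x}=\frac1N\sum_i\delta_{x^i},\qquad
\langle\mathbf p,\mathbf q\rangle=\frac1N\sum_ip^i\cdot q^i,\qquad
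H^N(\mathbf x,\mathbf p)=\frac1N\sum_iH(x^i,p^i,m^N_{\mathbf x}).
$$

The norm and the gradient associated with $\langle\cdot,\cdot\rangle$ are $\|\cdot\|$ and $\nabla u=(ND_{x^i}u)_i$. For $G\in C(\mathcal P_2)$ we put $G^N(\mathbf x)=G(m^N_{\mathbf x})$. A symmetric function $u$ with $\|\nabla u\|\le L$ is an $L$-Lipschitz function of $m^N_{\mathbf x}$ for $\mathbf d_2$.

A function on $\mathcal P_2$ is *cylindrical* if it is a smooth function of finitely many integrals $\int f\,dm$ with $f$ smooth, and possibly of time. Cylindrical functions are dense in $C(\mathcal P_2)$ by the Stone–Weierstrass theorem.

Let $k_*(x,y)=c\sum_{j\in\mathbb Z^d}e^{-|j|}e^{2\pi ij\cdot(x-y)}$, with $c$ chosen so that $k_*(x,x)=1$. The Hilbert norm $\|\mu\|_*^2=\iint k_*\,d\mu\,d\mu$ metrizes weak convergence on $\mathcal P_2$. By compactness, for each $\delta>0$ there is $C_\delta>0$ such that

$$
\mathbf d_2(m,m')\le\delta+C_\delta\|m-m'\|_*,\qquad m,m'\in\mathcal P_2. \tag{1.2}
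$$

## 2. Assumptions and main results

### 2.1. Assumptions

Throughout, $\nu>0$ and the $\sigma_k$ are of class $C^\infty$. Let $\Gamma$ be the group of diffeomorphisms generated by the flows $e^{r\sigma_k}$, $r\in\mathbb R$, $1\le k\le\ell$.

**(A1)** There are $c_H,C_H>0$ such that $H(x,p,m)\ge c_H|p|^2-C_H$ and

$$
|H(x,p,m)-H(x',p',m')|\le C_H(1+|p|+|p'|)\big(|x-x'|+|p-p'|+\mathbf d_2(m,m')\big).
$$

**(A2)** The group $\Gamma$ acts transitively on $\mathbb T^d$.

By Chow's theorem, (A2) holds if the $\sigma_k$ and their iterated brackets span $\mathbb R^d$ at every point. By the Cauchy–Schwarz inequality, (A1) gives

$$
|H^N(\mathbf x,\mathbf p)-H^N(\mathbf y,\mathbf q)|\le C_H(1+\|\mathbf p\|+\|\mathbf q\|)\big(2\|\mathbf x-\mathbf y\|+\|\mathbf p-\mathbf q\|\big). \tag{2.1}
$$

**Definition 2.1.** An *additive coordinate* is a non-constant smooth map $\theta\colon\mathbb T^d\to\mathbb R/2\pi\mathbb Z$ such that $\sigma_k\cdot D\theta$ is constant for every $k$.

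Equivalently, $\theta\circ g-\theta$ is constant for every $g\in\Gamma$. Differentiating this identity shows that, under (A2), $D\theta$ vanishes nowhere.

**Remark 2.1 (Examples).** (a) If $d=1$ and (A2) holds, an additive coordinate exists exactly when all the $\sigma_k$ are constant multiples of one nowhere vanishing field.

(b) Every iterated bracket of length at least two annihilates an additive coordinate. Under (A2), there is therefore no additive coordinate if these brackets span $\mathbb R^d$ at one point.

(c) The additive noise $\sigma_k=\varepsilon e_k$, $1\le k\le d$, has the additive coordinates $2\pi j\cdot x+\mathrm{const}$, $j\in\mathbb Z^d\setminus\{0\}$, and no others. None survives if we add the field $\sigma_{d+1}(x)=\varepsilon'\sin(2\pi x_1)v$, where the entries of $v$ are rationally independent. Here $\varepsilon,\varepsilon'>0$ are arbitrary.

We also need a dynamical property of the noise. A *control of duration $s$* is a deterministic piecewise constant function $\xi\colon[0,s]\to\mathbb R^\ell$. Let $\mu^\xi_x$ be the conditional law of $X_s$ given $W$, where

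$$
dX_t=\sum_k\xi_k(t)\sigma_k(X_t)\,dt+\sqrt{2\nu}\,dB_t+\sum_k\sigma_k(X_t)\circ dW^k_t,\qquad X_0=x. \tag{2.2}
$$

**Definition 2.2.** The noise is *relaxation enhancing* if, for every $\varepsilon>0$, there is a control $\xi$ of duration $s\in(0,\varepsilon]$ such that

$$
\sup_{x,y\in\mathbb T^d}\mathbb E\|\mu_x^\xi-\mu_y^\xi\|_*\le\varepsilon .
$$

### 2.2. Main result

The ergodic problem associated with (HJB) is

$$
\lambda-\mathcal LV+\int_{\mathbb T^d}H\big(x,D_mV(m,x),m\big)\,m(dx)=0,\qquad m\in\mathcal P_2. \tag{EHJB}
$$

We write $U(t,\cdot)=S_tG$ for the solution of (HJB), and $S^N_t$ for the solution semigroup of its $N$-particle approximation. Solutions are understood as in Definition 3.1.

**Theorem 2.1.** *Let $\nu>0$ and assume (A2). The following statements are equivalent.*

*(i) There is no additive coordinate.*

*(ii) The noise is relaxation enhancing.*

*(iii) For every $H$ satisfying (A1), (EHJB) has a solution $(\lambda,V)$. The constant $\lambda$ is unique, and $V$ is $\mathbf d_2$-Lipschitz and unique up to an additive constant. For every $G\in C(\mathcal P_2)$ there is $c_G\in\mathbb R$ such that*

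$$
\lim_{t\to+\infty}\sup_{m\in\mathcal P_2}|U(t,m)-\lambda t-V(m)-c_G|=0 .
$$

*(iv) For every $H$ satisfying (A1) and every $G\in C(\mathcal P_2)$, there are constants $\lambda^N$ and functions $v_N\in C((\mathbb T^d)^N)$ such that*

$$
\lim_{t\to+\infty}\ \sup_{N\ge1}\ \|S_t^NG^N-\lambda^Nt-v_N\|_\infty=0 .
$$

*(v) For every $H$ that satisfies (A1) and is convex in $p$, every cylindrical $G$ and every $m\in\mathcal P_2$, there is $\lambda\in\mathbb R$ such that $U(t,m)-\lambda t$ has a finite limit.*

*Statement (ii) implies (iii) and (iv) even without (A2).*

### 2.3. Outline of the proof

The following estimate replaces the strong maximum principle.

**Proposition 2.1 (Loss of memory).** *Assume (A1), and suppose that the noise is relaxation enhancing. For every $L>0$ there is a function $\omega_L$, with $\omega_L(t)\to0$ as $t\to+\infty$, such that the following holds. For every $N$, any two symmetric classical solutions $u_1,u_2$ of the particle equation (3.1) with $\|\nabla u_1\|,\|\nabla u_2\|\le L$ satisfy*

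$$
\operatorname{osc}\big(u_1(t,\cdot)-u_2(t,\cdot)\big)\le\omega_L(t),\qquad t\ge0 .
$$

The proof of Theorem 2.1 has three steps.

*Step 1.* If relaxation enhancement fails, a minimization over two-point kernels produces a non-constant function whose $\Gamma$-orbit has bounded energy. A rigidity argument turns this function into an additive coordinate. This proves (i)⇒(ii).

*Step 2.* The difference $u_1-u_2$ solves a linear equation with a bounded drift, about which we know nothing else. Over a short time, the idiosyncratic noise makes the effect of this drift small for almost every path of the common noise. This includes the rare paths that erase the initial distribution. We obtain Proposition 2.1, and then (iii) and (iv).

*Step 3.* Given an additive coordinate, we build a drift under which a $\Gamma$-invariant function of $m$ rotates at constant speed. This proves (v)⇒(i).

## 3. Solutions

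### 3.1. Particle approximations

Let $\mathcal L^N$ be the generator of (1.1), and consider

$$
\partial_tu-\mathcal L^Nu+H^N(\mathbf x,\nabla u)=0\qquad\text{in }(0,+\infty)\times(\mathbb T^d)^N. \tag{3.1}
$$

For fixed $N$, this is a uniformly parabolic equation with a locally Lipschitz nonlinearity of quadratic growth. It has a unique classical solution $S_t^Nu_0$ for every $u_0\in C^{2,1/2}$ [LSU, Chapter V]. The maps $S^N_t$ preserve order and symmetry, and they commute with the addition of constants. They are therefore contractions for the supremum norm and extend to continuous data.

For cylindrical $\Phi$, the chain rule gives

$$
\nabla\Phi^N(\mathbf x)=\big(D_m\Phi(m^N_{\mathbf x},x^i)\big)_i,\qquad\mathcal L^N\Phi^N=(\mathcal L\Phi)^N+O(1/N). \tag{3.2}
$$

The next two propositions are proved in Appendix A.

**Proposition 3.1.** *Assume (A1) and let $G$ be cylindrical. There is $L>0$ such that $u(t,\cdot)=S^N_tG^N$ satisfies $|\partial_tu|\le L$ and $\|\nabla u\|\le L$ for all $N$ and all $t\ge0$.*

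**Proposition 3.2.** *Assume (A1) and let $G\in C(\mathcal P_2)$. There is a unique continuous function $(t,m)\mapsto S_tG(m)$ such that, for every $T>0$,*

$$
\lim_{N\to\infty}\sup_{t\le T}\|S^N_tG^N-(S_tG)^N\|_\infty=0 .
$$

### 3.2. Time-dependent and ergodic problems

By passage to the limit, $(S_t)$ is an order-preserving contraction semigroup that commutes with the addition of constants.

**Definition 3.1.** The *solution* of (HJB) is $U(t,\cdot)=S_tG$. A pair $(\lambda,V)\in\mathbb R\times C(\mathcal P_2)$ *solves* (EHJB) if $S_tV=V+\lambda t$ for all $t\ge0$.

In the setting of [DJS], this is the unique viscosity solution, by Theorem 2.8 of that paper. We do not prove a comparison principle for general viscosity sub- and supersolutions of (HJB). We only need the following elementary one.

**Lemma 3.1.** *If $\Phi$ is a cylindrical classical subsolution of (HJB) with $\Phi(0,\cdot)\le G$, then $\Phi\le U$. The analogous statement holds for supersolutions.*

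*Proof.* By (3.2), $\Phi^N-C_Tt/N$ is a subsolution of (3.1) on $[0,T]$. Apply the classical comparison principle and let $N\to\infty$. ∎

## 4. Applications

In this section we assume (A2) and that there is no additive coordinate.

### 4.1. Particle approximation uniformly in time

Once the linear growth is removed, the limits $t\to\infty$ and $N\to\infty$ commute.

**Corollary 4.1.** *Under these assumptions, let $H$ satisfy (A1) and let $G\in C(\mathcal P_2)$. Then $\lambda^N\to\lambda$ and*

$$
\lim_{N\to\infty}\ \sup_{t\ge0}\big\|(S^N_tG^N-\lambda^Nt)-(S_tG-\lambda t)^N\big\|_\infty=0 .
$$

*Proof.* Comparison with affine functions of $t$ gives $|\lambda^N|\le\sup|H(\cdot,0,\cdot)|$. Let $\lambda'$ be a limit point of $(\lambda^N)$. By (iv) and Proposition 3.2, $S_tG-\lambda't$ is Cauchy as $t\to\infty$. Hence $\lambda'=\lambda$.

Given $\varepsilon>0$, use (iii) and (iv) to choose $T$ such that both terms in the statement vary by at most $\varepsilon$ on $[T,\infty)$, for every $N$. On $[0,T]$, apply Proposition 3.2. ∎

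### 4.2. Zero-sum differential games

Let $A$ be a compact metric space. Let $b(x,\beta,m)$ and $f(x,\beta,m)$ be continuous, and Lipschitz in $(x,m)$ uniformly in $\beta\in A$. A minimizer chooses $\alpha^i\in\mathbb R^d$ and a maximizer chooses $\beta^i\in A$. Particle $i$ in (1.1) receives the drift $\alpha^i+b(X^i,\beta^i,m^N_{\mathbf X})$, and the running payoff is

$$
\frac1N\sum_i\Big(\frac12|\alpha^i|^2+f(X^i,\beta^i,m^N_{\mathbf X})\Big).
$$

After time reversal, the Isaacs equation of this game is (3.1) with

$$
H(x,p,m)=\frac12|p|^2+\min_{\beta\in A}\{-b(x,\beta,m)\cdot p-f(x,\beta,m)\}.
$$

This Hamiltonian always satisfies (A1). Theorem 2.1 and Corollary 4.1 thus apply with no sign, smallness or monotonicity condition on $b$ and $f$.

For comparison, the deterministic game in [BZ] has $H=\frac12|p|^2-\rho\chi(m)(|p|-s_0)_+-F(m)$. The verification of (i-SCA) there uses $\rho<s_0/6$ and $\chi F=0$. With the present noise, neither restriction is needed.

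## 5. Proof of the main result

### 5.1. A rigidity lemma

Assume (A2). We first construct a random element of $\Gamma$ that regularizes functions.

By Sussmann's orbit theorem [Su], the tangent space to a $\Gamma$-orbit is spanned by the pushforwards $g_*\sigma_k$, $g\in\Gamma$. By (A2) and compactness, finitely many of these fields, say $Z_1,\dots,Z_n$, span $\mathbb R^d$ at every point. We include all the $\sigma_k$ among them. Their flows belong to $\Gamma$, and hence so does

$$
\phi_a=e^{a_1Z_1}\circ\dots\circ e^{a_nZ_n},\qquad a\in\mathbb R^n .
$$

For small $\varepsilon>0$, let $a$ be random, with a smooth density that is supported in $\{|a|\le\varepsilon\}$ and positive near $0$. Set $P_\varepsilon f=\mathbb E[f\circ\phi_a]$. We use three properties.

**(P1)** For smooth $c$, the operator $f\mapsto\mathbb E[c(\cdot,a)f(\phi_a\cdot)]$ has a smooth kernel. This follows by integration along fibers, since $(x,a)\mapsto(x,\phi_ax)$ is a submersion near $\{a=0\}$.

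**(P2)** The operator $P_\varepsilon$ has an invariant probability measure $\rho$ with a smooth positive density, and $P_\varepsilon^jf\to\int f\,d\rho$ uniformly for continuous $f$. Indeed, the kernel of $P_\varepsilon$ is positive near the diagonal. Some power therefore has a positive kernel, and Doeblin's theorem applies.

**(P3)** For $f\in L^1$, $P_\varepsilon f\to f$ in $L^1$ as $\varepsilon\to0$.

Fix one small value of $\varepsilon$, and write $\phi$, $P$, $\rho$ for the corresponding objects. Let $\phi^{(j)}$ be the composition of $j$ independent copies of $\phi$. For smooth $f$, define

$$
\mathcal N(f)=\sup_{g,g'\in\Gamma}\int_{\mathbb T^d}|D(f\circ g)|^2(g'x)\,\rho(dx).
$$

**Lemma 5.1.** *Assume (A2). If $\mathcal N(f)<\infty$ for some non-constant smooth $f$, then there is an additive coordinate.*

The use of the equality case of Jensen's inequality in Step 3 below is in the spirit of Baxendale's invariance criteria for stochastic flows [B].

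*Proof. Step 1. (An invariant bundle.)* The smooth functions with $\mathcal N<\infty$ form a vector space $\mathcal F$, which is stable under composition with elements of $\Gamma$. Set $E_x=\{Df(x):f\in\mathcal F\}$, and let $A(g,x)$ be the restriction of $Dg(x)^{-\top}$ to $E_x$. Then

$$
A(g,x)Df(x)=D(f\circ g^{-1})(gx),\qquad A(g,x)^{-1}Df(gx)=D(f\circ g)(x). \tag{5.1}
$$

Thus $A(g,x)$ maps $E_x$ onto $E_{gx}$. By (A2), the spaces $E_x$ have a common dimension $r\ge1$. They form a smooth bundle, spanned at every point by the gradients of finitely many fixed elements of $\mathcal F$. Applying (5.1) to these elements gives a constant $K$ such that

$$
\int\|A(g,x)\|^2\rho(dx)\le K,\qquad\int\|A(g,x)^{-1}\|^2\rho(dx)\le K,\qquad g\in\Gamma. \tag{5.2}
$$

*Step 2. (A metric that is invariant on average.)* For a field $q$ of quadratic forms on $E$, put

$$
(g^*q)_x(v)=q_{gx}\big(A(g,x)v\big),\qquad\mathcal Mq=\mathbb E[\phi^*q].
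$$

Let $q^0$ be the Euclidean form. By (5.2), the fields $\mathcal M^jq^0=\mathbb E[(\phi^{(j)})^*q^0]$ are bounded in $L^1$. By (P1), applied to matrix entries, they are bounded in $C^1$. A subsequence of their Cesàro means therefore converges uniformly to a continuous field $q\ge0$ with $\mathcal Mq=q$.

The least eigenvalue $\lambda_{\min}$ is a concave function, and $\lambda_{\min}((g^*q^0)_x)=\|A(g,x)^{-1}\|^{-2}$. Jensen's inequality and (5.2) give $\int\lambda_{\min}(q)\,d\rho\ge1/K$. So $q$ is positive definite on a nonempty open set. For large $j$ and every $x$, the point $\phi^{(j)}x$ lies in this set with positive probability. Since $q=\mathcal M^jq$, the field $q$ is positive definite everywhere.

*Step 3. (The metric is invariant.)* Set $J(g,x)=\log\det\big(q_x^{-1}(g^*q)_x\big)$. We have

$$
J(g'g,x)=J(g',gx)+J(g,x),\qquad J(g,x)\ge-C-r\|A(g,x)^{-1}\|^2 .
$$

The invariance of $\rho$ and (5.2) yield, for every $j$,

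$$
j\int\mathbb EJ(\phi,x)\,\rho(dx)=\int\mathbb EJ(\phi^{(j)},x)\,\rho(dx)\ge-C-rK .
$$

Hence $\int\mathbb EJ(\phi,x)\,\rho(dx)\ge0$.

On the other hand, $\log\det$ is strictly concave and $\mathcal Mq=q$. Thus $\mathbb EJ(\phi,x)\le0$, with equality only if $(\phi^*q)_x=q_x$ almost surely. By continuity, $\phi_a^*q=q$ for all $a$ near $0$. These maps generate $\Gamma$, so $g^*q=q$ for every $g\in\Gamma$.

In particular, $A(g,x)^{-1}$ is uniformly bounded. By (5.1), the family $\{f\circ g:g\in\Gamma\}$ is equi-Lipschitz for each $f\in\mathcal F$.

*Step 4. (A compact homogeneous factor.)* We use standard facts on compact groups from [BtD]. For non-constant $f\in\mathcal F$, the function $\sup_g|f(gx)-f(gy)|$ is a nonzero, continuous, $\Gamma$-invariant pseudometric. The associated metric quotient of $\mathbb T^d$ is compact, and so is its isometry group. The Peter–Weyl theorem provides a finite-dimensional $\Gamma$-invariant space $\mathcal E\subset C(\mathbb T^d)$ that contains a non-constant function. For small $\varepsilon$, $P_\varepsilon$ maps $\mathcal E$ onto itself by (P3). Hence the elements of $\mathcal E$ are smooth.

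Let $\pi\colon\mathbb T^d\to\mathcal E^*$ be the evaluation map. Then $\pi(gx)=\mathsf R(g)\pi(x)$, where $\mathsf R$ is a representation of $\Gamma$ by isometries of the dual of the supremum norm. The closure $\mathsf K$ of $\mathsf R(\Gamma)$ is a compact connected Lie group.

By (A2) and compactness, $M=\pi(\mathbb T^d)$ is a single $\mathsf K$-orbit. Thus $M\cong\mathsf K/\mathsf K_0$ is a closed connected manifold of dimension $n_0\ge1$. The surjection $\pi\colon\mathbb T^d\to M$ has constant rank, by equivariance. It is therefore a submersion, and a fiber bundle by Ehresmann's theorem.

*Step 5. (A circle factor.)* Let $\mathsf K'$ be the commutator subgroup of $\mathsf K$. It is closed and semisimple. We claim that $\mathsf K'\mathsf K_0\ne\mathsf K$.

Otherwise $\mathsf K'$ acts transitively on $M$. By Weyl's theorem, $M$ then has a finite fundamental group, so its universal cover $\widetilde M$ is compact. The fibration $\mathbb R^d\to\mathbb T^d\to M$ lifts to a fibration $\mathbb R^d\to\widetilde M$, whose fiber $M'$ is a finite-dimensional manifold. Let $n_1$ be the top degree in which $M'$ has nonzero rational homology. The corner term of the Serre spectral sequence gives

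$$
H_{n_0+n_1}(\mathbb R^d;\mathbb Q)\cong H_{n_0}(\widetilde M;\mathbb Q)\otimes H_{n_1}(M';\mathbb Q)\ne0,
$$

which is absurd.

Thus $\mathsf K/(\mathsf K'\mathsf K_0)$ is a nontrivial torus, and there is a nontrivial character $\chi\colon\mathsf K\to\mathbb R/2\pi\mathbb Z$ that vanishes on $\mathsf K_0$. It defines a non-constant smooth function on $M$. The map $\theta=\chi\circ\pi$ satisfies $\theta(gx)=\theta(x)+\chi(\mathsf R(g))$, so it is an additive coordinate. ∎

### 5.2. Relaxation enhancement

**Proposition 5.1.** *If (A2) holds and there is no additive coordinate, then the noise is relaxation enhancing.*

*Proof. Step 1. (Reachable kernels.)* Let $\mathcal B$ be the set of symmetric positive semidefinite kernels $k\in L^\infty(\mathbb T^d\times\mathbb T^d)$ with $\|k\|_\infty\le1$. It is compact and metrizable in the weak-$*$ topology. Write $g^*k(x,y)=k(gx,gy)$.

For a control $\xi$ of duration $s$, let $X,X'$ solve (2.2) from $x,y$, with the same $W$ and independent idiosyncratic noises. Set

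$$
k_\xi(x,y)=\mathbb E\,k_*(X_s,X'_s)=\mathbb E\langle\mu^\xi_x,\mu^\xi_y\rangle_* .
$$

Then $k_\xi\in\mathcal B$. Let $Q_s$ be the semigroup of $(X,X')$ for the zero control. Its generator is uniformly elliptic, so $Q_s$ has a smooth kernel for $s>0$.

Consider the pairs $(t,k)$ such that $k$ is a convex combination of kernels $k_\xi$ with durations at most $t$. Let $\mathcal R$ be their closure in $[0,\infty)\times\mathcal B$. It contains $(0,k_*)$, and its sections at fixed $t$ are closed and convex. Moreover, if $(t,k)\in\mathcal R$, then

$$
(t+s,Q_sk)\in\mathcal R,\qquad(t,g^*k)\in\mathcal R\ \ (g\in\Gamma),\qquad\big(t,\mathbb E[(\phi^{(j)})^*k]\big)\in\mathcal R. \tag{5.3}
$$

For the first inclusion, precede each control by the zero control and use the weak-$*$ continuity of $Q_s$. For the second, it suffices to take $g=e^{r\sigma_i}$. Precede each control by the constant $re_i/h$ for a time $h$. As $h\to0$, the resulting kernel tends uniformly to $g^*k_\xi$, and $g^*$ is also weak-$*$ continuous. The third inclusion follows from the second by convexity and closedness.

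*Step 2. (A minimal kernel is constant.)* Fix $\tau>0$. The function $\|k\|_\infty+t/\tau$ is lower semicontinuous and has compact sublevel sets on $\mathcal R$. Let $(t,k)$ be a minimizer, and put $\kappa=\|k\|_\infty$. Comparison with $(0,k_*)$ gives $t\le\tau$.

For $g,g'\in\Gamma$ and $s>0$, the kernel $k'=(g')^*Q_s(g^*k)$ is continuous. By (5.3) and minimality,

$$
\big\|\mathbb E[(\phi^{(j)})^*k']\big\|_\infty\ge\kappa-s/\tau .
$$

A continuous positive semidefinite kernel attains its supremum norm on the diagonal. Here the diagonal is $P^j$ applied to $x\mapsto k'(x,x)$. Letting $j\to\infty$ and using (P2), we obtain

$$
\int Q_s(\kappa-g^*k)(g'x,g'x)\,\rho(dx)\le s/\tau. \tag{5.4}
$$

Let $\|\varphi\|_{L^1}\le1$ and $f=\int k(\cdot,y)\varphi(y)\,dy$. The Cauchy–Schwarz inequality for $k$, together with $\kappa\le1$, gives

$$
\Big(\int f\psi\Big)^2\le\iint k\,\psi\otimes\psi,\qquad\psi\in L^1 .
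$$

Take for $\psi$ the difference of two mollifiers centered at $x$ and $y$, and bound the two diagonal terms by $\kappa$. In the limit,

$$
\Theta_f(x,y):=(f(x)-f(y))^2\le2\big(\kappa-k(x,y)\big)\qquad\text{for a.e. }(x,y).
$$

Since $Q_s$ has a density, (5.4) implies

$$
\int Q_s\Theta_{f\circ g}(g'x,g'x)\,\rho(dx)\le2s/\tau,\qquad g,g'\in\Gamma,\ s>0. \tag{5.5}
$$

Replace $g$ by $\phi_a\circ g$ and average in $a$. By Jensen's inequality, (5.5) also holds with the smooth function $P_\varepsilon f$ in place of $f$.

For smooth $F$, the function $\Theta_F$ vanishes on the diagonal, and the fields $(\sigma_i(x),\sigma_i(y))$ are tangent to the diagonal. Only the idiosyncratic part of the generator contributes there. Hence, uniformly in $z$,

$$
s^{-1}Q_s\Theta_F(z,z)\to4\nu|DF(z)|^2\qquad\text{as }s\to0 .
$$

It follows that $\mathcal N(P_\varepsilon f)\le(2\nu\tau)^{-1}$. By Lemma 5.1, $P_\varepsilon f$ is constant, and by (P3) so is $f$. As $\varphi$ is arbitrary and $k$ is symmetric, $k$ is constant.

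*Step 3. (Choice of one control.)* By Step 2, there are convex combinations $k_n$ of kernels $k_\xi$, with durations at most $2\tau$, that converge weakly-$*$ to a constant. Then $Q_\tau k_n$ converges uniformly to that constant.

Put $\mathsf Dk(x,y)=k(x,x)+k(y,y)-2k(x,y)$. If $\xi'$ is the zero control for a time $\tau$ followed by $\xi$, then

$$
\mathsf DQ_\tau k_\xi(x,y)=\mathbb E\|\mu_x^{\xi'}-\mu_y^{\xi'}\|_*^2 .
$$

These functions are nonnegative and, for fixed $\tau$, equi-Lipschitz. Their convex combinations $\mathsf DQ_\tau k_n$ tend to zero. Some of them therefore have arbitrarily small integral, and hence arbitrarily small supremum. The duration of $\xi'$ is at most $3\tau$, and $\tau$ is arbitrary. ∎

**Remark 5.1.** One common Brownian motion can suffice, although (A2) then fails. Take $\ell=1$ and $\sigma_1(x)=(\sin2\pi x_1,\dots,\sin2\pi x_d)$. Almost every trajectory tends to $(\frac12,\dots,\frac12)$, so $(e^{r\sigma_1})^*k_*\to1$ almost everywhere as $r\to\infty$. The second inclusion in (5.3) and Step 3 do not use (A2). This noise is therefore relaxation enhancing.

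### 5.3. Proof of Proposition 2.1

We combine a Doeblin-type coupling with equicontinuity, as in the ergodic theory of Markov semigroups with the e-property [KPS].

*Step 1. (Linearization.)* By (2.1), $w=u_1-u_2$ solves

$$
\partial_tw=\mathcal L^Nw+\sum_i\alpha^i\cdot D_{x^i}w
$$

for a Borel field $\alpha(t,\mathbf x)$ with $\|\alpha\|\le K:=C_H(1+2L)$. The oscillation of $w(t,\cdot)$ is nonincreasing and at most $L\sqrt d$.

For fixed $N$, the parabolic Harnack inequality [KS] shows that this oscillation decays exponentially, with constants depending only on $N$, $K$ and the noise. It remains to treat large $N$.

Fix $\delta>0$ and put $a=\delta/(3C_\delta)$, with $C_\delta$ from (1.2). Choose a control $\xi$ of duration $s\le\nu a^2/(2K^2)$ such that $\mathbb E\|\mu^\xi_x-\mu^\xi_y\|_*\le a$ for all $x,y$. Let $\mu_x$ be the conditional law for the zero control of duration $s$. Set

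$$
R=\exp\Big(\int_0^s\xi\cdot dW-\frac12\int_0^s|\xi|^2dr\Big).
$$

The Cameron–Martin theorem gives

$$
\mathbb ER=1,\qquad\mathbb E\big[R\,\|\mu_x-\mu_y\|_*\big]\le a\quad\text{for all }x,y. \tag{5.6}
$$

*Step 2. (The drift is negligible given $W$.)* Fix $t\ge0$, and let $\mathbf X$ solve (1.1) from $\mathbf x$. By Girsanov's theorem,

$$
w(t+s,\mathbf x)=\mathbb E[Z\,w(t,\mathbf X_s)],
$$

where $Z$ is the value at time $s$ of the stochastic exponential of

$$
(2\nu)^{-1/2}\sum_i\int_0^\cdot\alpha^i(t+s-r,\mathbf X_r)\cdot dB^i_r .
$$

The $B^i$ remain Brownian motions when the filtration is enlarged by the whole path of $W$. Therefore

$$
\mathbb E[Z\mid W]=1,\qquad\mathbb E[Z^2\mid W]\le e^{NK^2s/(2\nu)}\le e^{Na^2/4}.
$$

Given $W$, the $X^i_s$ are independent with laws $\mu_{x^i}$. The variable

$$
Y=\Big\|m^N_{\mathbf X_s}-\frac1N\sum_i\mu_{x^i}\Big\|_*
$$

satisfies $Y\le2$ and $\mathbb E[Y^2\mid W]\le1/N$. It changes by at most $2/N$ when one particle is moved. McDiarmid's inequality [M] gives

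$$
\mathbb P\big(Y>N^{-1/2}+a\mid W\big)\le e^{-Na^2/2}.
$$

By the Cauchy–Schwarz inequality, there is $N_0=N_0(a)$ such that

$$
\mathbb E[ZY\mid W]\le N^{-1/2}+a+2e^{-Na^2/8}\le2a\qquad\text{for }N\ge N_0. \tag{5.7}
$$

*Step 3. (Contraction.)* Let $N\ge N_0$ and $\Xi_{\mathbf x}=\mathbb E[Zw(t,\mathbf X_s)\mid W]$. This variable lies between $\min w(t,\cdot)$ and $\max w(t,\cdot)$.

Extend $w(t,\cdot)$ from empirical measures to a $2L$-Lipschitz function $\widetilde w$ on $\mathcal P_2$. By (1.2) and (5.7),

$$
|\Xi_{\mathbf x}-\widetilde w(\mu_0)|\le2L\Big(\delta+2aC_\delta+\frac{C_\delta}N\sum_i\|\mu_{x^i}-\mu_0\|_*\Big).
$$

With (5.6), this gives $\mathbb E[R\,|\Xi_{\mathbf x}-\Xi_{\mathbf y}|]\le8L\delta$ for all $\mathbf x,\mathbf y$.

Choose $R_0$ with $\mathbb E\min(R,R_0)\ge\frac12$. Set $\chi=\min(R/R_0,1)$ and $\gamma=\mathbb E\chi\ge1/(2R_0)$. These quantities do not depend on $N$, $t$ or $w$. We obtain

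$$
\begin{aligned}
w(t+s,\mathbf x)-w(t+s,\mathbf y)&=\mathbb E[(1-\chi)(\Xi_{\mathbf x}-\Xi_{\mathbf y})]+\mathbb E[\chi(\Xi_{\mathbf x}-\Xi_{\mathbf y})]\\
&\le(1-\gamma)\operatorname{osc}w(t,\cdot)+16L\delta\gamma .
\end{aligned}
$$

Iteration gives $\operatorname{osc}w(js,\cdot)\le(1-\gamma)^jL\sqrt d+16L\delta$ for all $N\ge N_0$. Step 1 covers the finitely many $N<N_0$, and $\delta$ is arbitrary. ∎

### 5.4. Proof of Theorem 2.1

Proposition 5.1 is the implication (i)⇒(ii).

Assume (ii). We allow $N=\infty$, with $S^\infty_t=S_t$ and $G^\infty=G$. Let $G$ be cylindrical. Propositions 3.1 and 2.1 give a function $\omega_G$, tending to zero at infinity, such that

$$
\operatorname{osc}\big(S^N_tG^N-S^N_{t+h}0\big)\le\omega_G(t),\qquad t,h\ge0, \tag{5.8}
$$

for all finite $N$. Proposition 3.2 extends this to $N=\infty$. By density and contraction, such a function $\omega_G$ exists for every $G\in C(\mathcal P_2)$.

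Taking $G=0$, we see that $S^N_t0$ converges uniformly modulo constants. Let $V_N$ be a representative of the limit. It is Lipschitz by Proposition 3.1. By the semigroup property, $S^N_hV_N-V_N$ is a constant. This constant is additive and continuous in $h$, so

$$
S^N_hV_N=V_N+\lambda^Nh
$$

for some $\lambda^N\in\mathbb R$.

Letting $h\to\infty$ in (5.8) gives $\operatorname{osc}(S^N_tG^N-V_N)\le\omega_G(t)$. Since $S^N_t$ preserves order, the ranges of $S^N_tG^N-\lambda^Nt-V_N$ form a decreasing family of compact intervals. They shrink to a point $c^N_G$, and

$$
\|S^N_tG^N-\lambda^Nt-V_N-c^N_G\|_\infty\le\omega_G(t).
$$

For finite $N$ this is (iv). For $N=\infty$ it gives the existence and convergence statements in (iii). If $(\lambda',V')$ is another solution of (EHJB), the choice $G=V'$ gives $\lambda'=\lambda^\infty$ and $V'=V_\infty+c^\infty_{V'}$. This argument did not use (A2).

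Clearly (iii) implies (v). So does (iv): the $\lambda^N$ are bounded by $\sup|H(\cdot,0,\cdot)|$, and for any limit point $\lambda$, Proposition 3.2 shows that $S_tG-\lambda t$ is Cauchy as $t\to\infty$.

Finally, under (A2) the gradient of an additive coordinate vanishes nowhere. Hence (v)⇒(i) follows from Proposition 6.1 below. ∎

## 6. Counterexample in the presence of an additive coordinate

**Proposition 6.1.** *Suppose that there is an additive coordinate $\theta$ whose gradient vanishes nowhere. Then there are a Hamiltonian $H$ that satisfies (A1) and is convex in $p$, a cylindrical $G$, a measure $m_0$ and a constant $c>0$ such that $U(t,m_0)=c\cos t$ for all $t\ge0$.*

The proposition applies to additive common noise, and also when there is no common noise. The Hamiltonian we construct is not strictly convex.

*Proof.* Write $a=|D\theta|^2\ge a_0>0$, $\mu=\theta_\#m$ and $z_j(m)=\int e^{ij\theta}\,dm$. Elements of $\Gamma$ act on $\mu$ by rotations. The cylindrical functions

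$$
\zeta=z_2\bar z_1^{\,2},\qquad I=|z_1|^2+|z_2|^2,\qquad J_n=\sum_{j=3}^n\Big(1-\frac jn\Big)\frac{|z_j|^2}{j^2}
$$

are therefore $\Gamma$-invariant. We shall make $\zeta$ rotate. The function $J_n$ serves to keep $\mu$ in a region where $z_1$ and $z_2$ can be steered.

*Step 1. (The drift.)* Given a function $\beta(\vartheta,m)$ on $(\mathbb R/2\pi\mathbb Z)\times\mathcal P_2$, define

$$
b(x,m)=\frac{\beta(\theta(x),m)-\nu\Delta\theta(x)}{a(x)}\,D\theta(x),\qquad\mathcal A\Phi=\mathcal L\Phi+\int b\cdot D_m\Phi\,dm,
$$

$$
\Lambda_m[\varphi]=\int\big(\nu a\,\varphi''(\theta)+\beta(\theta,m)\varphi'(\theta)\big)\,dm .
$$

If $\Phi$ is a $\Gamma$-invariant smooth function of finitely many $z_j$, the common noise term in $\mathcal L\Phi$ vanishes. In that case $\mathcal A\Phi$ is the derivative of $\Phi$ in the direction $\dot z_j=\Lambda_m[e^{ij\cdot}]$.

Let $\mathcal T$ be the span of $\cos\vartheta,\sin\vartheta,\cos2\vartheta,\sin2\vartheta$. The Gram matrix of this basis in $L^2(\mu)$ is an affine function of $z_1,\dots,z_4$, equal to $\frac12\mathrm{Id}$ at the origin. Fix $\eta>0$ such that it is at least $\frac14\mathrm{Id}$ on $\mathcal O=\{\max_{1\le j\le4}|z_j|<2\eta\}$.

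Put $\varepsilon=\eta^2/64$. For $r\in(0,\varepsilon]$ and $n\ge8$,

$$
\mathcal K:=\{J_n\le2\varepsilon,\ I\le2r\}\subset\Big\{\max_{1\le j\le4}|z_j|\le\eta\Big\}.
$$

For $m\in\mathcal O$, set

$$
\psi(\vartheta)=2\sum_{j=3}^n\Big(1-\frac jn\Big)\frac{\operatorname{Re}(\bar z_je^{ij\vartheta})}{j^2},
$$

so that $\mathcal AJ_n=\Lambda_m[\psi]$. Differentiation is a bijection of $\mathcal T$. Let $T\in\mathcal T$ be such that $T'$ is the $L^2(\mu)$-projection of $\psi'$ onto $\mathcal T$, and put $h=\psi-T$. We take

$$
\beta=-nh'+\beta_1,
$$

where $\beta_1$ is the unique element of $\mathcal T$ for which

$$
\Lambda_m[e^{i\cdot}]=0,\qquad\Lambda_m[e^{2i\cdot}]=iz_2. \tag{6.1}
$$

It exists because the Gram matrix is invertible.

Finally, multiply $\beta$ by a smooth cutoff function of $(z_1,\dots,z_4)$ that is supported in $\mathcal O$ and equals $1$ on $\mathcal K$. Then $\beta$ is a trigonometric polynomial with cylindrical coefficients, so $b$ is Lipschitz. By (6.1),

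$$
\mathcal AI=0,\qquad\mathcal A\zeta=i\zeta\qquad\text{on }\mathcal K. \tag{6.2}
$$

*Step 2. (Trapping.)* We claim that $r$ and $n$ can be chosen so that

$$
\mathcal AJ_n\le0\qquad\text{on }\mathcal K\cap\{J_n\ge\varepsilon\}. \tag{6.3}
$$

In this step, $C$ is independent of $r$, $n$ and $m\in\mathcal K$.

The partial sums of $\sum_j\sin(j\vartheta)/j$ are uniformly bounded, and so are their Cesàro means. Hence $|\psi'|\le C$, and the coefficients of $T$ are bounded by $C$. By (6.1), $|\Lambda_m[T]|\le C$.

The Fejér mean

$$
f_n(\vartheta)=1+2\sum_{j=1}^n\Big(1-\frac jn\Big)\operatorname{Re}(\bar z_je^{ij\vartheta})
$$

is nonnegative, and $h''\le C-f_n$. Since $h'$ is orthogonal to $\beta_1$ in $L^2(\mu)$,

$$
\mathcal AJ_n=\Lambda_m[T]+\Lambda_m[h]\le C-2\nu a_0\sum_{j=1}^n\Big(1-\frac jn\Big)|z_j|^2-n\int|h'|^2d\mu. \tag{6.4}
$$

Fix $r$, and suppose that for every $n\ge8$ the inequality (6.3) fails at some $m_n$. Denote the associated objects by $\mu_n,\psi_n,T_n,h_n$. By (6.4),

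$$
\sum_{j=1}^n\Big(1-\frac jn\Big)|z_j(m_n)|^2\le C,\qquad\int|h_n'|^2d\mu_n\to0. \tag{6.5}
$$

Along a subsequence, $\mu_n\to\mu$ weakly and $T_n\to T$. The Fourier coefficients $z_j$ of $\mu$ are square summable, so $\mu$ has an $L^2$ density. Put

$$
\psi=2\sum_{j\ge3}j^{-2}\operatorname{Re}(\bar z_je^{ij\cdot})\in H^2,\qquad h=\psi-T .
$$

By (6.5) and the Cauchy–Schwarz inequality, the modes $j>j_0$ contribute at most $Cj_0^{-1/2}$ to $\psi'_n$. Thus $h_n'\to h'$ uniformly, and $h'=0$ $\mu$-almost everywhere.

The derivative of an $H^1$ function vanishes almost everywhere on the zero set of that function. Since $\mu$ is absolutely continuous, $h''=0$ $\mu$-almost everywhere. Parseval's identity now gives

$$
2\sum_{j\ge3}|z_j|^2=-\int\psi''d\mu=-\int T''d\mu\le C(|z_1|+|z_2|)\le C\sqrt r .
$$

But $\sum_{j\ge3}j^{-2}|z_j|^2=\lim J_n(m_n)\ge\varepsilon$. This is a contradiction when $r$ is small, which proves the claim. We fix such $r$ and $n$.

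*Step 3. (The Hamiltonian.)* Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. Set

$$
F=\chi(J_n/\varepsilon)+\chi(I/r),\qquad\Psi(t,m)=\operatorname{Re}\big(e^{it}\zeta(m)\big).
$$

On $\mathcal K$, (6.2) and (6.3) give $\partial_t\Psi=\mathcal A\Psi$ and $\mathcal AF\le0$. Outside $\mathcal K$ we have $F\ge1$. Hence, for some $C_1>0$,

$$
|\partial_t\Psi-\mathcal A\Psi|\le C_1F,\qquad\mathcal AF\le C_1F\qquad\text{everywhere}. \tag{6.6}
$$

Take $R\ge\sup|D_m\Psi|$ and define

$$
H(x,p,m)=(|p|-R)_+^2-b(x,m)\cdot p-C_1F(m),\qquad G=\operatorname{Re}\zeta .
$$

This Hamiltonian is convex in $p$ and satisfies (A1). Equation (HJB) becomes

$$
\partial_tU-\mathcal AU+\int(|D_mU|-R)_+^2\,dm=C_1F .
$$

By (6.6), $\Psi$ is a classical subsolution. The function $\overline\Psi=\Psi+2(e^{C_1t}-1)F$ satisfies $\partial_t\overline\Psi-\mathcal A\overline\Psi\ge C_1F$, so it is a classical supersolution. Lemma 3.1 gives $\Psi\le U\le\overline\Psi$. In particular, $U=\Psi$ wherever $F=0$.

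The submersion $\theta$ is onto. We may therefore choose $m_0$ such that $\theta_\#m_0$ has density $(2\pi)^{-1}(1+2\delta\cos\vartheta+2\delta\cos2\vartheta)$, with $\delta>0$ small. Then $z_1=z_2=\delta$ and $z_j=0$ for $j\ge3$. Thus $F(m_0)=0$ and $U(t,m_0)=\delta^3\cos t$. ∎

## Appendix A. Technical results

We regard functions on $(\mathbb T^d)^N$ as periodic functions on $(\mathbb R^d)^N$. Constants denoted by $C$ do not depend on $N$. In Itô form,

$$
\mathcal L^Nu=\frac12\sum_jD^2u[\Sigma_j,\Sigma_j]+\langle\mathbf c,\nabla u\rangle .
$$

The $\Sigma_j$ are the $dN$ coordinate vectors multiplied by $\sqrt{2\nu}$, together with the $\ell$ fields $(\sigma_k(x^i))_i$. The drift is $c^i=\frac12\sum_k(D\sigma_k\,\sigma_k)(x^i)$. Because the norm is normalized,

$$
\|\mathbf c\|^2+\sum_j\|\Sigma_j\|^2\le C,\qquad\|\mathbf c(\mathbf x)-\mathbf c(\mathbf y)\|^2+\sum_j\|\Sigma_j(\mathbf x)-\Sigma_j(\mathbf y)\|^2\le C\|\mathbf x-\mathbf y\|^2. \tag{A.1}
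$$

### A.1. Proof of Proposition 3.1

By (3.2), $G^N\pm C_1t$ are a supersolution and a subsolution of (3.1), for some $C_1$ independent of $N$. The contraction property then gives $|\partial_tu|\le C_1$.

For the gradient we use the weighted doubling form of Bernstein's method, as in [AT]. Let $L\ge\sup|D_mG|$, and suppose that

$$
u(t,\mathbf x)-u(t,\mathbf y)-L\|\mathbf x-\mathbf y\|
$$

has a positive maximum over $t\in[0,T]$ and $\mathbf x,\mathbf y\in(\mathbb R^d)^N$. At a maximum point we have $t>0$ and, by periodicity, $0<r:=\|\mathbf x-\mathbf y\|\le\sqrt d$. Moreover,

$$
\nabla u(t,\mathbf x)=\nabla u(t,\mathbf y)=:\mathbf p,\qquad\|\mathbf p\|=L,\qquad\partial_tu(t,\mathbf x)\ge\partial_tu(t,\mathbf y),
$$

and for all vectors $\mathbf e,\mathbf e'$,

$$
D^2u(t,\mathbf x)[\mathbf e,\mathbf e]-D^2u(t,\mathbf y)[\mathbf e',\mathbf e']\le\frac Lr\|\mathbf e-\mathbf e'\|^2 .
$$

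Take $\mathbf e=\sqrt{1+r}\,\Sigma_j(\mathbf x)$ and $\mathbf e'=\Sigma_j(\mathbf y)$, and sum over $j$. By (A.1),

$$
(1+r)\mathcal L^Nu(t,\mathbf x)-\mathcal L^Nu(t,\mathbf y)\le CLr .
$$

Multiply the equation at $\mathbf x$ by $1+r$ and subtract the equation at $\mathbf y$. Using (A1) and (2.1), we find

$$
r(c_HL^2-C_H)-C(1+L)r\le(1+r)H^N(\mathbf x,\mathbf p)-H^N(\mathbf y,\mathbf p)\le CLr+C_1r .
$$

This is impossible once $L$ exceeds a constant independent of $N$ and $T$. ∎

### A.2. Proof of Proposition 3.2

Let $T^N_t$ be the semigroup of (3.1) without common noise. We use the following case of [DJS, Theorems 2.6 and 2.8], after rescaling time by $\nu$.

> If $H$ satisfies the Lipschitz bound in (A1) with the $1$-Wasserstein distance $\mathbf d_1$ in place of $\mathbf d_2$, and $G$ is $\mathbf d_1$-Lipschitz, then for each $t$ there is $T_tG\in C(\mathcal P_2)$ such that $\|T^N_tG^N-(T_tG)^N\|_\infty\to0$.

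By density and contraction, this holds for every continuous $G$. We add the common noise by operator splitting.

*Step 1. (Reductions.)* By density and contraction, we may take $G$ cylindrical.

We may also assume the $\mathbf d_1$ bound on $H$. To see this, let $\gamma_\eta$ be the heat kernel on the torus and set $H_\eta(x,p,m)=H(x,p,m*\gamma_\eta)$. This Hamiltonian satisfies (A1) with the same constants. The densities $m*\gamma_\eta$ and $m'*\gamma_\eta$ are bounded below by a positive constant and differ by at most $C_\eta\mathbf d_1(m,m')$. The Benamou–Brenier formula then gives

$$
\mathbf d_2(m*\gamma_\eta,m'*\gamma_\eta)\le C_\eta\mathbf d_1(m,m').
$$

Finally, $|H-H_\eta|\le C\sqrt\eta\,(1+|p|)$. By Proposition 3.1 and comparison, the corresponding particle solutions differ by at most $Ct\sqrt\eta$, uniformly in $N$.

*Step 2. (Splitting.)* Let $\mathsf F_t$ be the stochastic flow of $dX=\sum_k\sigma_k(X)\circ dW^k$, acting on each particle. Set $C_h^Nv=\mathbb E[v\circ\mathsf F_h]$. Then $C^N_hG^N=(C_hG)^N$, where $C_hG(m)=\mathbb E\,G((\mathsf F_h)_\#m)$.

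For $h\in(0,1]$, define

$$
u_n=S^N_{nh}G^N,\qquad v_n=(T^N_hC^N_h)^nG^N .
$$

The result quoted above and induction on $n$ give

$$
\big\|v_n-\big((T_hC_h)^nG\big)^N\big\|_\infty\to0\qquad\text{as }N\to\infty. \tag{A.2}
$$

Both $C_h^N$ and $T^N_h$ preserve $C^{2,1/2}$. For Lipschitz constants with respect to $\|\cdot\|$, we have

$$
\operatorname{Lip}(C_h^Nv)\le e^{Ch}\operatorname{Lip}v,\qquad1+\operatorname{Lip}(T^N_hv)\le e^{Ch}(1+\operatorname{Lip}v).
$$

The first bound follows from (A.1). For the second, compare $T^N_tv$ with its translates using (2.1), and apply Grönwall's lemma. All the Lipschitz constants below are therefore bounded independently of $N$ and $h$ as long as $nh\le T$. From now on, $C$ may depend on $T$.

*Step 3. (A splitting error uniform in $N$.)* We use the extremal aiming idea of Krasovskii–Subbotin [KrS]. Put

$$
M_n=\max_{\mathbf x,\mathbf y}\Big\{u_n(\mathbf x)-v_n(\mathbf y)-\frac{\|\mathbf x-\mathbf y\|^2}{2\sqrt h}\Big\},
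$$

so that $M_0\le C\sqrt h$. Let $(\mathbf x,\mathbf y)$ attain $M_{n+1}$, and set $\mathbf p=(\mathbf x-\mathbf y)/\sqrt h$. Then $\mathbf p=\nabla u_{n+1}(\mathbf x)$, so $\|\mathbf p\|\le C$.

For $u(t,\cdot)=S_t^Nu_n$, define

$$
\alpha(t,\mathbf z)=-\frac{H^N(\mathbf z,\nabla u)-H^N(\mathbf z,\mathbf p)}{\|\nabla u-\mathbf p\|^2+h^2}\,(\nabla u-\mathbf p).
$$

For fixed $N$ and $h$, this field is Lipschitz in $\mathbf z$. By (2.1), it satisfies $\|\alpha\|\le C$ and

$$
H^N(\mathbf z,\nabla u)+\langle\alpha,\nabla u\rangle=H^N(\mathbf z,\mathbf p)+\langle\alpha,\mathbf p\rangle+O(h).
$$

Let $\mathbf X$ solve (1.1) from $\mathbf x$, with the additional drift $\alpha_s=\alpha(h-s,\mathbf X_s)$. Itô's formula gives

$$
u_{n+1}(\mathbf x)=\mathbb E\Big[u_n(\mathbf X_h)-\int_0^h\big(H^N(\mathbf X_s,\mathbf p)+\langle\alpha_s,\mathbf p\rangle\big)ds\Big]+O(h^2).
$$

Apply the same construction to $T^N_tC^N_hv_n$. We obtain a process $\mathbf Y$ started at $\mathbf y$, with a drift $\beta_s$ satisfying $\|\beta_s\|\le C$. It is driven by the same $B^i$ and has no common noise. Since $\mathbf Y$ is independent of $W$,

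$$
v_{n+1}(\mathbf y)=\mathbb E\Big[v_n(\mathsf F_h\mathbf Y_h)-\int_0^h\big(H^N(\mathbf Y_s,\mathbf p)+\langle\beta_s,\mathbf p\rangle\big)ds\Big]+O(h^2).
$$

By (A.1), for $s\le h$ each of $\mathbf X_s$, $\mathbf Y_s$ and $\mathsf F_s\mathbf Y_h$ is within $C\sqrt h$ of $\mathbf x$ in $L^2$. The idiosyncratic noises cancel in the difference

$$
\mathbf X_h-\mathsf F_h\mathbf Y_h=\mathbf x-\mathbf y+\int_0^h(\alpha_s-\beta_s)\,ds+\mathbf D,
$$

where

$$
\mathbf D=\int_0^h\big(\mathbf c(\mathbf X_s)-\mathbf c(\mathsf F_s\mathbf Y_h)\big)ds+\sum_k\int_0^h\big(\sigma_k(\mathbf X_s)-\sigma_k(\mathsf F_s\mathbf Y_h)\big)dW^k_s .
$$

Here $\sigma_k$ acts on each particle, and the Itô integrals are taken in the filtration enlarged by the whole paths of the $B^i$. Thus $\|\mathbb E\mathbf D\|\le Ch^{3/2}$ and $\mathbb E\|\mathbf D\|^2\le Ch^2$. It follows that

$$
\frac{\mathbb E\|\mathbf X_h-\mathsf F_h\mathbf Y_h\|^2}{2\sqrt h}\le\frac{\|\mathbf x-\mathbf y\|^2}{2\sqrt h}+\mathbb E\int_0^h\langle\alpha_s-\beta_s,\mathbf p\rangle\,ds+Ch^{3/2}.
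$$

Subtract the two representations and use the definition of $M_n$. The terms containing $\alpha-\beta$ cancel, and the Hamiltonian terms differ by $O(h^{3/2})$ by (2.1). Hence $M_{n+1}\le M_n+Ch^{3/2}$. The same argument applies with $u_n$ and $v_n$ interchanged, so

$$
\|u_n-v_n\|_\infty\le C\sqrt h\qquad\text{for }nh\le T. \tag{A.3}
$$

*Step 4. (Conclusion.)* Fix $t>0$ and take $h=t/n$. Empirical measures become dense as $N\to\infty$. Therefore (A.2) and (A.3) show that $(T_{t/n}C_{t/n})^nG$ is a Cauchy sequence in $C(\mathcal P_2)$, and that its limit $S_tG$ satisfies $\|S^N_tG^N-(S_tG)^N\|_\infty\to0$. By Proposition 3.1, this convergence is locally uniform in $t$ and the limit is jointly continuous. Uniqueness follows from the density of empirical measures. ∎
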